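# When can minimum profit conditions be linearized? A trichotomy for uniform price day-ahead electricity auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

A minimum profit condition multiplies a price by a quantity. Madani and Van Vyve nevertheless express such conditions in a MILP without auxiliary variables, whereas earlier near-equilibrium models, such as the primal-dual model of Ruiz, Conejo and Gabriel, are solved through approximations. We show that this difference comes from the market rules and cannot be removed by a better formulation. Equilibrium may or may not be required of three parts of the market: the hourly bids, the network, and the bid curves of accepted plants. Of the eight resulting models, only the one requiring all three reduces to a linear program once the accepted plants are known. The three others that keep plants on their bid curves remain NP-complete and need linearly many auxiliary integer variables. The last four, which include the primal-dual model, are complete for the existential theory of the reals. They have no exact mixed-integer convex formulation, and their optimal prices can have arbitrary algebraic degree, even with a single location. We also determine how many integer variables an approximate linearization needs, up to a constant factor, and give a polynomial algorithm when the accepted plants are known and the number of prices is fixed.

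## 1 Introduction

### 1.1 Minimum profit conditions and exact linearizations

The operator of a day-ahead electricity auction computes one price per location and period, together with the quantities traded by each participant. Start-up costs and minimum output levels often rule out a market equilibrium. An operator who wants uniform prices and no side payments must then give up some equilibrium conditions, while guaranteeing that every accepted plant recovers its costs. This guarantee, or its counterpart limiting the payment of a buyer, is called an MP condition.

Revenue is a product of two unknowns, so MP conditions are bilinear. The near-equilibrium models of [7, 8, 15] minimize the total deviation from equilibrium subject to such conditions, and their linearizations are approximate. Madani and Van Vyve [14] tolerate only one kind of deviation, the paradoxical rejection of an entire bid. They obtain an exact MILP whose only integer variables are the acceptance decisions.

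This contrast raises a question. Do the earlier models also have an exact linearization that has not yet been found? More generally, which equilibrium conditions can be dropped from the model of [14] without losing its linearization?

### 1.2 Contribution and structure of this article

We answer this question for every choice among three groups of equilibrium conditions: those of the hourly bids (H), of the network (N), and of the suborders of accepted MP bids (S). Table 1 summarizes the answer, which is Theorem 1. Its first row is due to [14].

| Conditions imposed | Auxiliary integer variables in an exact formulation | Complexity once the accepted bids are known |
|---|---|---|
| H, N and S | none | polynomial |
| S, but not both H and N | linearly many, necessary and sufficient | NP-complete |
| not S | no finite number suffices | $\exists\mathbb R$-complete |

*Table 1: The three classes of market models*

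The middle column does not depend on any complexity assumption. In the last column, $\exists\mathbb R$ is the class of problems reducible in polynomial time to the solvability of polynomial systems over the reals. It contains NP and is commonly conjectured to be larger.

Section 2 gives a toy example and defines the models. Section 3 reviews earlier work, states the classification and proves its upper bounds. Section 4 contains the main construction, an order book whose optimal prices are the solutions of a prescribed nonlinear system. Section 5 derives the lower bounds, and extends them to approximations and to welfare maximization. Section 6 treats markets with one period or with few prices.

## 2 Near-equilibrium models with MP conditions

### 2.1 A toy example with an irrational price

Consider one location, one period and the divisible bids of Table 2.

| Bid | Power (MW) | Limit price | Start-up cost |
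|---|---|---|---|
| Demand | 16 | 100 | – |
| Plant 1 | 10 | 10 | 100 |
| Plant 2 | 10 | 20 | 200 |

*Table 2: A toy order book*

Under the rules of [14], accepting both plants sets the price at 20, and plant 2 loses money. The outcome is therefore to accept plant 1 alone, at the price 100.

The primal-dual model instead minimizes the duality gap $\Gamma=D(\pi)-W$ subject to the MP conditions. Here $W$ is the welfare, and $D(\pi)$ is the sum of the best profits available to the participants at the price $\pi$:
$$D(\pi)=16(100-\pi)^++10(\pi-20)^++10(\pi-40)^+\ \ge\ \max\{1160,\ 1000+4\pi\}.$$
With at most one plant accepted, $W\le800$ and $\Gamma\ge360$. With both accepted, let $y$ be the output of plant 2. Then $W\le1140-10y$ and $(\pi-20)y\ge200$, so
$$\Gamma\ \ge\ 4(\pi-20)+\frac{2000}{\pi-20}-60\ \ge\ 80\sqrt5-60\approx118.9 .$$
Equality holds exactly when $\pi=20+10\sqrt5$, $y=4\sqrt5$ and plant 1 serves the remaining demand, at a profit. The unique optimal price is irrational, so no MILP with rational data returns it.

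A second-order cone constraint would handle this example (Observation 1). We will see that convex constraints do not suffice in general.

### 2.2 Notation

We use the bids of [14], without ramping constraints. All data are rational. There are $d$ pairs of a location and a period, and the price vector $\pi$ lies in $[-\bar\pi,\bar\pi]^d$.

A *step* $h$ belongs to one such pair, whose price we denote by $\pi_h$. It has a quantity $Q_h$, negative for offers, a limit price $P^h$ and an executed fraction $x_h$. Its *margin* is $\mu_h=Q_h(P^h-\pi_h)$.

- An *hourly bid* $i$ is a single step, with $0\le x_i\le1$.
- An *MP bid* $c$ has a set of steps $H_c$, a fixed cost $F_c\ge0$ and an acceptance variable $u_c\in\{0,1\}$. Its steps satisfy $r_hu_c\le x_h\le u_c$, where $r_h\in[0,1]$. A step is *divisible* if $r_h=0$ and *indivisible* if $r_h=1$. The vector $u$ is the *selection*.
- The *network* is a polytope $\mathcal N\subset\mathbb R^d$ containing $0$. It is given by linear inequalities, possibly with additional bounded flow variables. The vector $n$ of net imports, obtained by summing $Q_hx_h$ at each location and period, must lie in $\mathcal N$.

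These are the *primal constraints*. The welfare is $W=\sum_hQ_hP^hx_h-\sum_cF_cu_c$, where $h$ runs over all steps. It is the sum of the profits
$$p_i=\mu_ix_i,\qquad p_c=\sum_{h\in H_c}\mu_hx_h-F_cu_c,\qquad p_N=\pi\cdot n .$$

### 2.3 Equilibrium conditions and the eight models

The best profits available at prices $\pi$ to an hourly bid, an accepted MP bid and the network are
$$s_i=\mu_i^+,\qquad g_c=\sum_{h\in H_c}\max\{\mu_h,r_h\mu_h\}-F_c,\qquad s_N=\max_{n'\in\mathcal N}\pi\cdot n'.$$
Put $D(\pi)=\sum_is_i+\sum_cg_c^++s_N$. This is the dual objective of the continuous relaxation of welfare maximization, minimized over all dual variables except $\pi$. The duality gap
$$\Gamma=D(\pi)-W=\sum_i(s_i-p_i)+\sum_c(g_c^+-p_c)+(s_N-p_N)\tag{1}$$
is a sum of non-negative *opportunity costs*. In particular, $D(\pi)$ is at least the welfare of any dispatch satisfying the primal constraints. The function $\Gamma$ is convex, and the dual constraints give a linear description of its epigraph of polynomial size.

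The three groups of equilibrium conditions are:

- **(H)** $p_i=s_i$ for all hourly bids;
- **(N)** $p_N=s_N$, that is, spatial price equilibrium;
- **(S)** $p_c=g_c$ for all accepted MP bids, that is, accepted plants follow their bid curves.

For $E\subseteq\{\mathrm H,\mathrm N,\mathrm S\}$, the model **NE($E$)** is
$$\min\ \Gamma\quad\text{subject to the primal constraints, the conditions in }E,\ \text{ and } p_c\ge0\ \ \forall c.$$
The problem **Clearing($E$)** asks whether a feasible point has $\Gamma\le\gamma$, for a given instance and a given rational $\gamma$. The problem **Pricing($E$)** asks the same when the selection is also given.

## 3 Linearizing MP conditions

### 3.1 Literature review

García-Bertrand, Conejo and Gabriel [8] minimize the violation of complementarity conditions subject to MP conditions, which they approximate by linear constraints. Gabriel et al. [7] generalize this idea. Ruiz, Conejo and Gabriel [15] express the objective as a duality gap and approximate revenues by a binary expansion. Their primal-dual model, restated for the present bids as in [14, Section 3.1], is NE($\emptyset$). It is analysed on a two-supplier market in [11], and remains a standard point of comparison for new pricing rules [2, 10, 16].

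Exact linearizations of revenue under equilibrium conditions were found independently in [13] and [5]. The formulation MarketClearing-MPC of [14] describes the feasible set of NE($\{\mathrm H,\mathrm N,\mathrm S\}$), over which it maximizes welfare. The comparison of models in [14] singles out strict spatial price equilibrium as a difference from the near-equilibrium models. Our results show that this condition is needed to avoid auxiliary integer variables, whereas the existence of an exact formulation depends on (S) alone.

We know of no earlier hardness result for the relaxed models beyond the NP-hardness of choosing the selection. Our lower bounds use two external tools: the problem ETR-INV of Abrahamsen, Adamaszek and Miltzow [1], and the midpoint lemma of Lubin, Zadik and Vielma [12].

### 3.2 The classification

A *formulation with $q$ auxiliary integer variables* is a convex set in the variables $(x,u,n,\pi)$, any number of further continuous variables, and $\omega\in\mathbb R^q$. It describes the set $Y$ obtained by requiring $u$ and $\omega$ to be integral and projecting on $(x,u,n,\pi)$.

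We call it *exact* if $Y$ contains all optimal points and only feasible points. Our lower bounds on $q$ place no restriction on the size of the formulation or on its convex constraints.

**Theorem 1 (Trichotomy).** *Let $\nu$ be the number of steps plus the number of network inequalities.*

*(a) If $E=\{\mathrm H,\mathrm N,\mathrm S\}$, there is an exact MILP of polynomial size without auxiliary integer variables, and Pricing($E$) is solvable in polynomial time [14].*

*(b) If $\mathrm S\in E\ne\{\mathrm H,\mathrm N,\mathrm S\}$, there is an exact MILP of polynomial size with $O(\nu)$ auxiliary binary variables. In the worst case, every exact formulation needs $\Omega(\nu)$ auxiliary integer variables. Pricing($E$) and Clearing($E$) are NP-complete.*

*(c) If $\mathrm S\notin E$, some instance with eight periods has no exact formulation. Pricing($E$) and Clearing($E$) are $\exists\mathbb R$-complete. For every real algebraic number $\alpha\in[0,1]$, there is an instance in which one of the prices equals $2+\alpha$ at every optimal point.*

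*The lower bounds hold when all MP bids are offers, with at most two locations in (b) and one location in (c).*

### 3.3 Upper bounds

**Lemma 1.** *Part (a) holds. If $\mathrm S\in E$, the MILP of part (b) exists and both decision problems are in NP. For every $E$, both problems are in $\exists\mathbb R$.*

*Proof.* We first recall the argument of [14]. Let $M_c$ bound $|g_c|$ on the price range. Since $W$ is the sum of the profits, (H), (N), (S) and the MP conditions hold together if and only if
$$W\ \ge\ \sum_is_i+\sum_c\big(g_c-M_c(1-u_c)\big)^++s_N .$$
This is a convex piecewise linear constraint, which proves (a).

Suppose next that $\mathrm S\in E$. Write $\mu_h=\mu_h^+-\mu_h^-$ with bounded non-negative variables satisfying $\mu_h^+\mu_h^-=0$. Condition (S) reads
$$\mu_h^+(u_c-x_h)=0,\qquad \mu_h^-(x_h-r_hu_c)=0 .$$
It gives $\mu_hx_h=(\mu_h^+-r_h\mu_h^-)u_c$, so the MP condition becomes the linear inequality
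$$\sum_{h\in H_c}(\mu_h^+-r_h\mu_h^-)\ge F_c-M_c(1-u_c).$$

Conditions (H) and (N), where imposed, are also linear complementarity systems. The network multipliers can be taken basic, so they have bounds of polynomial bit size. Each complementary pair is then modelled by one binary variable in the usual way [6]. This gives the MILP, and hence membership in NP.

Finally, for any $E$, the same dual and complementarity conditions and the bilinear MP conditions form a polynomial system of polynomial size. ∎

## 4 Encoding a nonlinear system in an order book

A *system* $\Phi$ has variables $z\in[0,1]^m$, affine inequalities $\ell(z)\ge0$ with integer coefficients, and $G$ nonlinear constraints. We consider two cases.

- A *product system* has nonlinear constraints of the form $z_iz_j=z_k$. We then assume $\mathrm S\notin E$ and put $\gamma=8G$.
- A *Boolean system* has the constraints $z_i\in\{0,1\}$ for all $i$. We then assume $E\ne\{\mathrm H,\mathrm N,\mathrm S\}$ and put $\gamma=G$.

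Fix an integer $R>\gamma$. We build an order book that reaches the gap $\gamma$ exactly when $\Phi$ has a solution.

### 4.1 The order book

**Periods.** Write $\rho_t=\pi_t-2$. Each period $t$ carries a label $a_t$, which is one of the forms $z_i$ or $1-z_i$. The construction aims at $\rho_t=a_t(z)$. Each variable has two *reference periods* $i^+$ and $i^-$, labelled $z_i$ and $1-z_i$. All other periods belong to gadgets.

**Blocks.** Every integer affine form can be written as
$$\ell=\sum_t\beta_ta_t-F,$$
where $t$ runs over the reference periods, $F\ge0$, and the $\beta_t$ are non-negative integers, not all zero. To do so, replace each $-z_i$ by $(1-z_i)-1$, and then add a multiple of $z_1+(1-z_1)-1$ if necessary.

The *$\ell$-block* consists of indivisible offer steps of sizes $\beta_t$ at the limit price 2, with fixed cost $F$. When accepted, it earns $\sum_t\beta_t\rho_t-F$. To *attach* a block to a bid is to add its steps and its fixed cost to that bid.

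**Product gadget.** For $z_iz_j=z_k$, create one period for each row below, labelled by the form $a$.

| $a$ | $b$ | $w$ |
|---|---|---|
| $z_i$ | $z_j$ | $z_k$ |
| $z_i$ | $1-z_j$ | $z_i-z_k$ |
| $1-z_i$ | $z_j$ | $z_j-z_k$ |
| $1-z_i$ | $1-z_j$ | $1-z_i-z_j+z_k$ |

Each of these periods has its own two MP bids.

- Plant A offers a divisible unit at the limit price 1, with the $(-b-w)$-block attached.
- Plant B offers a divisible unit at the limit price 0, with the $(2b+w-2-a)$-block attached.

**Boolean gadget.** For $z_i\in\{0,1\}$, create two periods labelled $z_i$ and $1-z_i$. One MP bid, the *switch*, offers a divisible unit at the limit price $5/2$ in each. It has fixed cost $1/2$, and the block of the zero form is attached to it.

Each of the two periods also has a *filler*, a divisible unit offered at the limit price 2. Its type depends on a chosen condition missing from $E$.

- For (H), it is an hourly bid.
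- For (S), it is an MP bid with the block of the zero form attached.
- For (N), it is an hourly bid at a second location. A one-way line leads from there to the main location, with capacity 1 in gadget periods and 0 otherwise.

**Assembly.** The order book contains:

1. the $\ell$-block of every inequality of $\Phi$, including $z_i\ge0$ and $1-z_i\ge0$;
2. for every period $t$, a *link*: an MP bid with fixed cost 1 that offers an indivisible unit at the limit price 2 both in $t$ and in the reference period $\bar t$ labelled $1-a_t$;
3. the bids of the gadgets;
4. in every period, an hourly demand at the limit price $V$, whose size is the total indivisible quantity offered there by items 1–3, plus one unit in gadget periods;
5. a *penalty block*, whose quantities and fixed cost are $M$ times those of all links together, at the same limit price.

An accepted link earns $\lambda_t=\rho_t+\rho_{\bar t}-1$. With $\Lambda=\sum_t\lambda_t$, the penalty block would earn $M\Lambda$.

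Let $L$ be the largest size $\sum_t\beta_t$ of an $\ell$-block, attached or not. Let $\Delta$ be the total demand, and let $K$ be the total fixed and variable cost of items 1–3 at full output. Set
$$V=\bar\pi=K+R+3,\qquad M=\Delta+(4L+6)G+L(L+3)R .$$
The construction takes time polynomial in the size of $\Phi$ and in $\log R$.

### 4.2 Selection and prices

The *intended selection* accepts all MP bids except the penalty block.

**Lemma 2.** *Every feasible point with $\Gamma<R$ has the intended selection.*

*Proof.* The penalty block cannot be accepted, because $M>\Delta$. The intended selection can serve all demand, so $D(\pi)\ge V\Delta-K$ for all $\pi$.

Every other MP bid offers at least one indivisible unit in a reference period, where there is no spare supply. Rejecting it gives $W\le V(\Delta-1)$, and hence $\Gamma\ge V-K>R$. ∎

In Lemmas 3–5, consider a feasible point with the intended selection, and put $z_i=\rho_{i^+}$. An accepted bid has $g_c\ge p_c\ge0$, and its indivisible steps contribute nothing to $g_c-p_c$. Thus (1) becomes
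$$\Gamma=M\Lambda+\sum_t\Gamma_t,\qquad\Lambda\ge0,\quad\Gamma_t\ge0.\tag{2}$$
Here $\Gamma_t$ is the sum of $\mu_h^+-\mu_hx_h$ over the hourly bids and divisible steps of period $t$, plus the opportunity cost of the line in that period if there is one.

**Lemma 3 (Prices follow the labels).** *For every period, $|\rho_t-a_t(z)|\le\Lambda$ and $-\Lambda\le a_t(z)\le1+\Lambda$. The profit of an $\ell$-block differs from $\ell(z)$ by at most $L\Lambda$.*

*Proof.* The MP conditions of the links give $0\le\lambda_t\le\Lambda$. If $t$ is labelled $1-z_i$, then $\rho_t=1-z_i+\lambda_t$. If $t$ is labelled $z_i$, then
$$\rho_t=1-\rho_{i^-}+\lambda_t=z_i-\lambda_{i^-}+\lambda_t .$$
This proves the first claim, and the last claim follows from it. The blocks of $z_i$ and $1-z_i$ give $\rho_{i^+},\rho_{i^-}\ge0$, so $0\le z_i\le1+\Lambda$. ∎

### 4.3 Analysis of the gadgets

Let $\delta\ge0$ be the unserved demand of a gadget period $t$. The opportunity cost of its demand bid is at least $(V-2-\rho_t)\delta$.

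**Lemma 4 (Product gadget).** *Its four periods satisfy $\sum_t\Gamma_t\ge8-(4L+6)\Lambda$. If $\Lambda=0$, then $z_iz_j=z_k$.*

*Proof.* In one of the periods, let $y$ be the output of plant A, so that plant B produces $1-y-\delta$. Using $\mu_h^+\ge\mu_h$,
$$\Gamma_t\ \ge\ (1+\rho_t)(1-y)+(2+\rho_t)(y+\delta)+(V-2-\rho_t)\delta\ \ge\ 1+\rho_t+y.\tag{3}$$
The four labels sum to 2, so $\sum_t\rho_t\ge2-4\Lambda$.

By Lemma 3, the MP condition of plant A implies $(1+a+\Lambda)y\ge b+w-L\Lambda$. Over the two periods with the same form $a$, the forms $b$ sum to 1 and the forms $w$ sum to $a$. The corresponding outputs $y,y'$ therefore satisfy
$$(1+a+\Lambda)(y+y')\ge1+a-2L\Lambda .$$
Since $1+a+\Lambda\ge1$, we get $y+y'\ge1-(2L+1)\Lambda$. Summing (3) proves the first claim.

Now let $\Lambda=0$ and put $e=w-ab$. The profits of the two plants satisfy
$$p_A=(1+a)(y-b)-e,\qquad p_B\le e-(2+a)(y-b),\tag{4}$$
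with equality if $\delta=0$. Consequently
$$0\le(2+a)p_A+(1+a)p_B\le-e .$$
In the first two rows of the gadget, $e$ equals $z_k-z_iz_j$ and $z_iz_j-z_k$ respectively. Both are non-positive, so both vanish. ∎

**Lemma 5 (Boolean gadget).** *Its two periods satisfy $\sum_t\Gamma_t\ge1-(2L+4)\Lambda$. Moreover, $z_i$ is within $(L+2)\Lambda$ of $0$ or $1$.*

*Proof.* Let $y_t$ be the output of the switch and $\mu_t=\rho_t-\frac12$ its margin. Its MP condition gives
$$\sum_t\mu_t^+\ \ge\ \sum_t\mu_ty_t\ \ge\ \tfrac12-L\Lambda.\tag{5}$$
The filler leaves $y_t+\delta$ unsold. Its opportunity cost, together with that of the line if there is one, is at least $\rho_t(y_t+\delta)$. Hence
$$\Gamma_t\ \ge\ \mu_t^+-\mu_ty_t+\rho_t(y_t+\delta)+(V-2-\rho_t)\delta\ \ge\ \mu_t^++\tfrac12y_t .$$
Lemma 3 gives $\mu_t\le\frac12+2\Lambda$, so $\sum_t\frac12y_t\ge\sum_t\mu_ty_t-4\Lambda$. The first claim now follows from (5).

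Lemma 3 also gives $\sum_t\mu_t^+\le|z_i-\frac12|+2\Lambda$. Together with (5) and $0\le z_i\le1+\Lambda$, this proves the second claim. ∎

**Theorem 2 (Encoding).** *In NE($E$), this order book has the following properties.*

*(i) Every feasible point has $\Gamma\ge\gamma$. If $\Gamma=\gamma$, then $(\pi_{i^+}-2)_i$ solves $\Phi$.*

*(ii) Every solution $z$ of $\Phi$ gives a feasible point $X(z)$ with the intended selection, prices $\pi_t=2+a_t(z)$ and $\Gamma=\gamma$.*

*(iii) If $\Phi$ is a Boolean system without a solution, every feasible point has $\Gamma\ge R$.*

*Proof.* (i) By Lemma 2 we may assume the intended selection. Equation (2) and Lemmas 4 and 5 give
$$\Gamma\ge\gamma+\big(M-(4L+6)G\big)\Lambda .$$
Thus $\Gamma\ge\gamma$, and equality forces $\Lambda=0$. In that case the blocks of item 1 enforce the affine inequalities, and the gadgets enforce the nonlinear constraints.

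(ii) Serve all demand, and set the price at the second location, if any, to 2. The links break even and each block of item 1 earns $\ell(z)\ge0$. We have $\Lambda=0$, and $\Gamma_t=0$ in the reference periods.

In a product gadget, let plant A produce $b$ and plant B produce $1-b$. Both break even by (4). Equality holds in (3), so the gadget contributes $\sum(1+a+b)=8$. Conditions (H) and (N) hold.

In a Boolean gadget, let the switch produce in the period with price 3, and the filler in the period with price 2. Both break even, and the switch follows its bid curve. The only opportunity cost is 1, and it comes from the filler left unused at the price 3. It is borne by an hourly bid, an MP bid or the line, according to the chosen condition missing from $E$. All conditions in $E$ therefore hold.

(iii) Suppose $\Gamma<R$. By Lemma 2 and (2), $\Lambda<R/M\le1/(L(L+3))$. Round $z$ to $z^*\in\{0,1\}^m$. By Lemmas 3 and 5, $|\rho_t-a_t(z^*)|\le(L+3)\Lambda$. The MP condition of each block of item 1 then gives
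$$\ell(z^*)\ge-L(L+3)\Lambda>-1 .$$
As $\ell(z^*)$ is an integer, $z^*$ solves $\Phi$. ∎

## 5 Lower bounds on formulations and algorithms

### 5.1 Exact and approximate formulations

**Lemma 6 (Midpoint lemma [12]).** *If $Y$ is described with $q$ auxiliary integer variables, then among any $2^q+1$ points of $Y$ with the same selection, two have their midpoint in $Y$.*

*Proof.* Lift the points to the convex set. Two lifts have vectors $\omega$ that agree modulo 2, so their midpoint satisfies the integrality conditions. ∎

Call a formulation *$\varepsilon$-accurate* if it has two properties:

- every optimal point is within $\varepsilon$ of a point of $Y$ in the maximum norm;
- every point of $Y$ is feasible once the MP conditions are relaxed to $p_c\ge-\varepsilon$.

The next theorem shows that a binary expansion of the prices is optimal up to a constant factor as $\varepsilon\to0$. The expansion itself is a standard device for bilinear terms; see for example [4].

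**Theorem 3 (Approximate linearization).** *Let $\mathrm S\notin E$ and $0<\varepsilon<1$.*

*(i) Every instance has an $\varepsilon$-accurate MILP with $d\log_2(1/\varepsilon)+O(1)$ auxiliary binary variables, where the last term depends only on the instance.*

*(ii) For every multiple $d$ of 8, there is an instance with one location and $d$ periods, independent of $\varepsilon$, for which every $\varepsilon$-accurate formulation has*
$$q\ \ge\ \frac d{16}\log_2\frac1{25\varepsilon}.$$

*Proof.* (i) Let $\bar Q=\max_c\sum_{h\in H_c}|Q_h|$. Introduce prices $\tilde\pi$ on a grid of mesh $\varepsilon/(2\bar Q)$, and require them to be within one mesh of $\pi$. Their binary expansions use $d\lceil\log_2(1+4\bar\pi\bar Q/\varepsilon)\rceil$ variables.

Require the profit of each MP bid at $\tilde\pi$ to be at least $-\varepsilon/2$. This involves only products of a binary and a bounded variable, which have exact linearizations. Profits at $\pi$ and $\tilde\pi$ differ by at most $\varepsilon/2$. Hence all feasible points are kept, and all points described have $p_c\ge-\varepsilon$. Conditions (H) and (N), where imposed, are modelled as in Lemma 1.

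(ii) Encode $k=d/8$ independent copies of $z_1z_1=z_2$. Theorem 2 gives an optimal point $X_\theta$ for each choice $\theta\in[0,1]^k$ of the variables $z_1$. In each copy, plant A of the first gadget row has profit
$$p_A=(1+\rho_t)y+\rho_{1^-}+\rho_{2^-}-2 .$$
In copy $j$ at $X_\theta$, we have $\rho_t=y=\theta_j$ and $p_A=0$. At the midpoint of $X_\theta$ and $X_{\theta'}$, this profit is therefore $-(\theta_j-\theta_j')^2/4$. Moving from there by at most $\varepsilon$, within the primal constraints, changes it by at most $5\varepsilon$.

Let $\theta$ run over a grid of mesh $5\sqrt\varepsilon$, which has at least $(25\varepsilon)^{-k/2}$ points. For each, choose a point of $Y$ within $\varepsilon$ of $X_\theta$. All these points have the intended selection, since $\varepsilon<1$. At the midpoint of any two, some plant earns at most $-25\varepsilon/4+5\varepsilon<-\varepsilon$, so that midpoint is not in $Y$. Lemma 6 gives $2^q\ge(25\varepsilon)^{-k/2}$. ∎

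### 5.2 Proof of Theorem 1

The upper bounds are Lemma 1. By Lemma 2, the reductions below apply to both Pricing($E$) and Clearing($E$).

*Part (b).* A 3-SAT formula is a Boolean system, so Theorem 2 gives NP-hardness.

Next encode $\{0,1\}^m$ with no further inequalities, for which $\nu=O(m)$. The $2^m$ points $X(z)$ are optimal and have the same selection. If the midpoint of two of them were feasible, it would have $\Gamma\le\gamma$ by convexity. Theorem 2(i) would then make its vector $z$ Boolean, which it is not. Lemma 6 gives $q\ge m$.

*Part (c).* An exact formulation is $\varepsilon$-accurate for every $\varepsilon$. Theorem 3(ii) with $d=8$ shows that none exists.

The problem ETR-INV asks whether a list of equations of the forms $\xi_i=1$, $\xi_i+\xi_j=\xi_k$ and $\xi_i\xi_j=1$ has a solution in $[\frac12,2]^m$. It is $\exists\mathbb R$-complete [1, Theorem 7]. Substitute $z_i=\xi_i/2$ and add a variable $z_0$ with $4z_0=1$. The bounds and the first two forms become affine inequalities, and the third form becomes $z_iz_j=z_0$. This is a product system, so Theorem 2 gives $\exists\mathbb R$-hardness.

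Finally, let $\alpha\in[0,1]$ be a root of a non-zero integer polynomial $\sum_{j=0}^kc_j\xi^j$. Impose $z_{j+1}=z_jz_1$ for $1\le j<k$ and $c_0+\sum_{j\ge1}c_jz_j=0$. Confine $z_1$ to a rational interval containing $\alpha$ and no other root. This system has a unique solution, so $\pi_{1^+}=2+\alpha$ at every optimal point. ∎

### 5.3 Approximation of the gap, and other objectives

**Corollary 1.** *Let $E\ne\{\mathrm H,\mathrm N,\mathrm S\}$ and assume $\mathrm P\ne\mathrm{NP}$. No polynomial algorithm approximates the minimum gap within a factor polynomial in the input size, whether or not the selection is given. Nor can one construct in polynomial time a MILP without auxiliary integer variables that describes only feasible points and always contains such an approximation.*

*Proof.* Encode a 3-SAT formula $\Phi$ with $R=2^{|\Phi|}\gamma$. The instance has size polynomial in $|\Phi|$. If $\Phi$ is satisfiable, the minimum gap is $\gamma$. Otherwise every feasible point has gap at least $R$. This proves the first claim.

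All points with $\Gamma<R$ have the intended selection. Fixing that selection in the MILP would leave a linear program that decides $\Phi$. ∎

The Benders decomposition of [14] uses a linear program to test whether a selection can be supported by prices. Once buyers may submit MP bids, this test is hard in all seven other models. The classification by complexity therefore does not depend on taking the gap as the objective.

**Corollary 2.** *Let $E\ne\{\mathrm H,\mathrm N,\mathrm S\}$. Deciding whether a given selection has a feasible point is NP-complete if $\mathrm S\in E$, and $\exists\mathbb R$-complete otherwise. The same holds for deciding whether some feasible point reaches a given welfare.*

*Proof.* Membership follows as in Lemma 1. For hardness, let $T$ be the number of periods in the construction. Replace the penalty block by an indivisible buy bid with limit price $5/2$ and no fixed cost, whose quantities are $1/(4T)$ times those of all links together. Its total quantity is $1/2$ and its profit is $-\Lambda/(4T)$. Deduct its quantities from the hourly demands, whose total becomes $\Delta'$, and take $V=\bar\pi>2K+3$.

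If all MP bids are accepted, their conditions force $\Lambda=0$. The conclusions of Lemmas 3–5 about $z$ use only the MP conditions and the balance of each period, so $z$ solves $\Phi$. Conversely, a solution of $\Phi$ gives a feasible point as in Theorem 2(ii), with $W\ge V\Delta'-K$.

Any other feasible selection rejects an offer, since otherwise the reference periods are oversupplied. At least half a unit of hourly demand is then unserved, so $W\le V(\Delta'-\frac12)+\frac54<V\Delta'-K$. ∎

## 6 Handling one period or few prices

The bids of Section 4 span several periods. For bids confined to one period and one location, the difficulty depends on the number of steps.

**Observation 1.** *If every MP bid has one step and $F_c>0$, then NE($\emptyset$) has an exact mixed-integer second-order cone formulation without auxiliary integer variables.*

Indeed, let $h$ be the step of $c$, let $M_h$ bound $|\mu_h|$, and put $\tilde\mu_h=\mu_h+M_h(1-u_c)$. The MP condition is equivalent to $\tilde\mu_h\ge0$ and $\tilde\mu_hx_h\ge F_cu_c^2$. As $x_h\ge0$, this is a rotated cone.

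A second step brings back the full difficulty on general linear networks. The construction also applies to *convex hull prices* [9], which are the minimizers of $D$.

**Theorem 4 (One period).** *Let $E\subseteq\{\mathrm H\}$. Pricing($E$) and Clearing($E$) remain $\exists\mathbb R$-complete with one period, when every MP bid is an offer at one location with at most two steps and $F_c>0$. For such instances, it is also $\exists\mathbb R$-hard to decide whether some welfare-maximizing dispatch and some convex hull price satisfy all MP conditions.*

*Proof.* See Appendix A.1. ∎

In both constructions the number of prices grows with the instance. Once the selection is given, this growth is what causes the hardness.

**Theorem 5 (Few prices).** *Fix $d$, and suppose that $\mathcal N$ is given by inequalities in $\mathbb R^d$. For every $E$, Pricing($E$) is solvable in polynomial time, with any number of bids and steps.*

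*Proof.* See Appendix A.2. ∎

## 7 Conclusions

Among the eight models considered, the rules of Madani and Van Vyve are the only ones with an exact formulation whose integer variables are just the acceptance decisions. Relaxing the equilibrium of the hourly bids or of the network keeps an exact MILP, at the cost of linearly many additional integer variables. Allowing accepted plants to leave their bid curves rules out exact mixed-integer convex formulations altogether. Any MILP approach to the primal-dual model must therefore be approximate, and restoring spatial price equilibrium would not change this.

These are worst-case results on constructed order books, and they do not predict running times on exchange data. The network of Theorem 4 is a general polytope. We leave open whether $\exists\mathbb R$-hardness persists on DC power flow networks when the horizon is bounded and each plant has a single location.

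## A Proofs omitted from Section 6

### A.1 Proof of Theorem 4

**A reciprocal problem.** Given rational polytopes $\Xi\subseteq[1,6]^m$ and $Z\subseteq[\frac16,1]^m$, ask whether some $\xi\in\Xi$ has $(1/\xi_j)_j\in Z$. We reduce product systems to this problem, obtaining squares from reciprocals as in [1].

Represent each $z_i$ by a variable $1+z_i$. For an affine form $\zeta$ with values in $[0,1]$, introduce three variables with
$$\xi_1=1+\zeta,\qquad\xi_2=2+\zeta,\qquad1/\xi_3=1/\xi_1-1/\xi_2 .$$
Then $\xi_3=(1+\zeta)(2+\zeta)\in[2,6]$, so $\zeta^2=\xi_3-3\zeta-2$ is affine in $\xi$. Products follow from
$$z_iz_j=2\Big(\frac{z_i+z_j}2\Big)^2-\frac{z_i^2+z_j^2}2 .$$
Give every coordinate $y_j$ of $Z$ a partner $y_{j'}=\frac76-y_j$, with $\xi_{j'}$ free in $[1,6]$. Then $\sum_jy_j$ is a constant $\sigma>0$ on $Z$. We may assume that $\Xi$ and $Z$ are non-empty, since linear programming detects otherwise.

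**The bids.** The locations are $j^+$ and $j^-$ for each $j$, and two more, $o$ and $*$.

- At $j^+$, a plant offers a divisible unit at the limit price 0, with fixed cost 1. Its profit at output $y$ is $\pi_{j^+}y-1$.
- At $j^-$, a plant offers an indivisible step of size $\frac16$ at the limit price 0 and a divisible step of size $\frac56$ at the limit price 7, with fixed cost $\frac16$. Its cost is $7y-1$ and its profit is $1-(7-\pi_{j^-})y$.
- At $o$, there are an hourly demand and an hourly offer, both of size $M$ at the limit price 7.
- At $*$, there are an hourly demand of size $M$ at the limit price 1, and an indivisible offer of size $3M$ at the limit price 0 with fixed cost $3M$.

**The network.** Let $\Pi$ be the set of prices at the locations $j^\pm$ given by $\pi_{j^+}=\xi_j$ and $\pi_{j^-}=7-\xi_j$, with $\xi\in\Xi$. Describe $\Pi$ by a list of affine inequalities $\ell(\pi)\ge0$ that includes the zero form. Put
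$$f(\pi)=\sum_j\Big[(\pi_{j^+}-1)+\tfrac16(\pi_{j^-}-1)\Big].$$
For a constant $B$ and each $\ell$, let $v^\ell$ be the vector with coordinate sum zero such that
$$v^\ell\cdot\pi=B-f(\pi)-\ell(\pi)\qquad\text{whenever }\pi_o=7,\ \pi_*=1 .$$
The coordinate $v^\ell_*$ equals $-B/6$ plus a term independent of $B$. Choose $B\ge13m$ so that all $v^\ell_*<0$. Then choose $M\ge2m$ so that all $\|v^\ell\|_\infty\le M$, and take $\bar\pi=7$.

For $y\in Z$, let $n(y)$ have the coordinates $-y_j$ at $j^+$ and $j^-$, $2\sigma$ at $o$, and $0$ at $*$. Let $\mathcal N$ be the convex hull of $0$, $n(Z)$ and the vectors $v^\ell$. It has a description of polynomial size with additional variables.

**Maximum welfare.** The offer at $*$ cannot be accepted, since local demand and exports absorb at most $2M$. The net import at $*$ is therefore non-negative, and no $v^\ell$ can have positive weight. Hence $n=\theta n(y)$ with $y\in Z$ and $0\le\theta\le1$.

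If $\theta=0$, then $W\le0$. If $\theta>0$, all plants at the locations $j^\pm$ are accepted and $W=14\theta\sigma-7\theta\sigma$. The maximum welfare is thus $7\sigma$. It is attained exactly when the two plants of each index $j$ produce $y_j$, for some $y\in Z$.

**Minimum of $D$.** The plants at the locations $j^\pm$ contribute at least $f(\pi)$ to $D$, with equality on $\Pi$. The bids at $o$ and $*$ contribute at least $\eta=M|\pi_o-7|+M|\pi_*-1|$. For each $\ell$,
$$s_N\ge v^\ell\cdot\pi\ge B-f(\pi)-\ell(\pi)-\eta .$$
Hence $D(\pi)\ge B-\min_\ell\ell(\pi)\ge B$, and $D(\pi)=B$ requires the prices at the locations $j^\pm$ to lie in $\Pi$.

Conversely, take such prices, with $\pi_o=7$ and $\pi_*=1$. Since $f(\pi)\le6m$, we have $\pi\cdot n(y)=7\sigma\le B-f(\pi)$. Thus $s_N=B-f(\pi)$ and $D(\pi)=B$. All hourly bids then have zero margin, so (H) holds.

**Conclusion.** The gap is at least $B-7\sigma$, with equality exactly for a welfare-maximizing dispatch and a convex hull price. For such a pair, the MP conditions at $j^+$ and $j^-$ read $\xi_jy_j\ge1$ and $\xi_jy_j\le1$. They can all be met if and only if the reciprocal problem has a solution. The selection of such a pair is known in advance, so the reduction applies to both decision problems. ∎

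### A.2 Proof of Theorem 5

We use two facts about integer polynomials in a fixed number of real variables [3, Chapters 13 and 14]. The realizable sign vectors of a family can be listed, and a first-order sentence can be decided, in time polynomial in the length of the input and the degrees.

Let $j$ run over the hourly bids, the accepted MP bids and the network. Let $K_j\subset\mathbb R^{d+1}$ be the polytope of the pairs $(y,w)$ available to $j$, where $y$ is its net purchase and $w$ its contribution to welfare. For the network, these are the pairs $(-n,0)$. The profit of $j$ is $w-\pi\cdot y$, and balance means $\sum_jy_j=0$. Each $K_j$ is a zonotope or is given by inequalities, so in fixed dimension its vertices can be listed in polynomial time.

At given prices, the conditions on $j$ require its profit to reach a threshold $\tau_j(\pi)$. This is the largest of the applicable quantities: zero for an MP bid, and the best vertex profit if its equilibrium condition is in $E$. If neither applies, take the worst vertex profit. Let $K_j(\pi)$ be the part of $K_j$ that reaches the threshold.

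The prices $\pi$ allow a gap of at most $\gamma$ if and only if the Minkowski sum $\sum_jK_j(\pi)$ meets the ray $\{0\}\times[D(\pi)-\gamma,\infty)$. By separation, this holds if and only if every $K_j(\pi)$ is non-empty and
$$\sum_j\ \max_{(y,w)\in K_j(\pi)}(\psi\cdot y+\psi_0w)\ \ge\ \psi_0\big(D(\pi)-\gamma\big)\qquad\forall\,\psi\in\mathbb R^d,\ \psi_0\ge0.\tag{6}$$

Cut the price range by the hyperplanes on which a vertex profit vanishes or two vertex profits of one participant coincide. Do the same for the rejected MP bids. This gives polynomially many relatively open cells, on each of which $D$ and all $\tau_j$ are affine.

On a cell, each $K_j(\pi)$ is either always empty or the convex hull of a fixed list of polynomially many points. These are the vertices that reach the threshold, and the points
$$\frac{(\tau_j-p_{v'})\,v+(p_v-\tau_j)\,v'}{p_v-p_{v'}}$$
for vertices $v,v'$ whose profits satisfy $p_v>\tau_j>p_{v'}$. The comparison of two such points in (6) is decided by the sign of a polynomial of degree at most 3 in the $2d+1$ variables $(\pi,\psi,\psi_0)$.

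List the realizable sign vectors of these polynomials. Each determines a maximizer for every $j$. After clearing the positive denominators, (6) becomes one polynomial inequality per sign vector, of degree linear in the number of participants. As the number of variables is fixed, these inequalities have polynomial size. Each cell therefore yields a sentence $\exists\pi\,\forall(\psi,\psi_0)$ of polynomial size in $2d+1$ variables, which is decided in polynomial time. ∎
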